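\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\TP}{\mathrm{TP}}

\begin{document}

\title{The Exact Price of Unknown Null Distributions\\ in Large-scale Testing of Mediation Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-scale mediation tests usually assume that null path-specific p-values are uniform, which small samples or confounding can make false. We determine how much power is lost when the null distribution of every path is unknown, for chains with any number of paths. In the standard mixture model the loss is exactly a change of level. A procedure that controls the false discovery rate at level $\alpha$ without knowing the nulls cannot reliably outperform the local false discovery rate oracle run at level $\alpha^*=1-(1-\alpha)/\rho$. The constant $\rho$ depends only on the proportions of the null cases. For two paths it is the positive part of one minus a reciprocal odds ratio. For longer chains with positive interactions it is the probability that a random hypergraph has no isolated vertex. If $\rho<1-\alpha$, reliable discovery is impossible at any signal strength. We construct a rank procedure that controls the false discovery rate in finite samples and attains the limit, under regularity conditions that allow sparse signals. For two paths we also give a closed-form two-stage rule with finite-sample control.

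\medskip\noindent
\textit{Keywords:} Composite null; Empirical null; False discovery rate; Mediation testing; Rank methods
\end{abstract}

\section{Introduction}
\label{sec:intro}

A molecular feature mediates the effect of an exposure when the exposure changes the feature and the feature changes the outcome. Epigenome-wide studies ask this question of hundreds of thousands of features at once. For candidate $j=1,\dots,J$, let $\delta_j$ be the exposure--mediator coefficient and $\beta_j$ the mediator--outcome coefficient. The hypotheses are
\[
H_{0j}:\delta_j\beta_j=0\qquad\text{vs}\qquad H_{1j}:\delta_j\beta_j\neq0 .
\]
A chain through several mediators in series has $K\ge2$ paths, all of which must be active. Writing $[K]=\{1,\dots,K\}$ and letting $S_j\subseteq[K]$ be the set of active paths of candidate $j$, we test
\begin{equation}
\label{eq:hyp}
H_{0j}:S_j\neq[K]\qquad\text{vs}\qquad H_{1j}:S_j=[K].
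\end{equation}
The null consists of the global null $S_j=\emptyset$ and $2^K-2$ partial nulls. The same hypotheses describe replication in all of $K$ studies.

Recent methods gain power from the fact that most candidates are global nulls. DACT \citep{liu2022} and HDMT \citep{dai2022} estimate the proportions of the null cases. \citet{liulin2026} estimate the type I error directly, for general $K$. \citet{heller2014} and \citet{roy2024} estimate the local false discovery rate, which gives the optimal ranking \citep{sun2007}. Finite-sample error bounds are available for the procedures of \citet{bogomolov2018}, \citet{wang2022} and \citet{deng2023}. Our starting point is the two-stage procedure of \citet{xu2026}. It discards candidates whose two p-values are both large and tests the rest with a rescaled p-value. Its control of the false discovery rate (FDR) is asymptotic in the sample size, and the authors leave its small-sample behavior open.

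These guarantees require the null distribution of each path statistic to be known, bounded or correctly modeled. That is a strong requirement in mediation analysis, because mediators are rarely randomized and the tests are used far in their tails. For example, suppose that a fixed fraction of the candidates are partial nulls with overwhelming exposure effects, and that their mediator--outcome $z$-statistics are independent $N(0,\sigma^2)$ with $\sigma>1$. Then even the Bonferroni correction of the larger p-value makes a false discovery with probability tending to one.

For a single list of statistics, unknown nulls are handled by fitting a parametric empirical null \citep{efron2004,roquain2022} or by using a separate null sample \citep{bates2023}. With several lists, the overlap of their top entries is itself evidence \citep{li2011,natarajan2012}. The closest earlier work is \citet{zhao2020}, who bound the expected overlap of the nulls by a product of marginal frequencies and prove asymptotic FDR control with unknown nulls. They leave open finite-sample control, rejection regions other than rectangles, and a powerful procedure for more than two lists. To our knowledge, the best power attainable for \eqref{eq:hyp} with unknown nulls has not been determined in this literature.

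We determine it for every $K$. The answer is given by a number $\rho\in[0,1]$ that depends only on the proportions of the $2^K$ configurations. Not knowing the nulls has the same effect as lowering the level of the fully informed oracle from $\alpha$ to
\begin{equation}
\label{eq:astar}
\alpha^*=1-\frac{1-\alpha}{\rho}.
\end{equation}
Theorem~\ref{thm:limit} shows that no valid procedure reliably does better. Theorem~\ref{thm:attain} gives a rank procedure that controls the FDR in finite samples and attains this limit under the conditions stated there. The construction uses the candidates that a first-stage screen would discard as a control group. For $K=2$, Theorem~\ref{thm:odds} gives a simple rule of the same kind: reject the overlap of two top lists when an odds ratio is at least $1/\alpha$.

Several ingredients have precedents. The alternating sums below are used by \citet{liulin2026} with coefficients fixed by the uniform null. Here the coefficients are unknown, and we optimize over a confidence set for them, in the spirit of \citet{berger1994}. The lower bound uses a nonuniqueness of product mixtures of the kind studied by \citet{hall2003}. Similar systems of polynomial inequalities occur in the theory of the Lov\'asz local lemma \citep{scott2005}, and the hypergraph formula uses the expansion of \citet{fortuin1972}.

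Section~\ref{sec:method} presents the model, the procedures and the theorems. Section~\ref{sec:examples} evaluates the price in examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Methods}
\label{sec:method}

Candidate $j$ has a vector of scores $X_j=(X_{j1},\dots,X_{jK})$, where a small $X_{jk}$ is evidence that path $k$ is active. The scores may be nominal p-values, but they need not be valid ones. Throughout, $J\ge3$ and $\alpha\in(0,1)$.

For distributions on the line, write $F\preceq G$ if $dF/d(F+G)$ has a nonincreasing version. This is the likelihood ratio order. It implies that
\begin{equation}
\label{eq:lr}
F(I)\,G(D)\ge G(I)\,F(D)\quad\text{whenever the interval $I$ lies to the left of the interval $D$.}
\end{equation}
Let $\mathcal P$ be the class of models with fixed sets $S_j$ in which
\begin{enumerate}
\item the scores $X_{jk}$ are independent and have continuous distributions $F_{jk}$;
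\item for each $k$ there is a continuous distribution $F_k^0$ such that $F_{jk}=F^0_k$ if $k\notin S_j$, and $F_{jk}\preceq F^0_k$ if $k\in S_j$.
\end{enumerate}
The nulls $F^0_k$ are arbitrary, and every active path may have its own effect size. One example is $X_{jk}=-|Z_{jk}|$ with $Z_{jk}\sim N(\mu_{jk},\sigma_k^2)$ and unknown $\sigma_k$. Another is $X_{jk}=-\mu_{jk}+\epsilon_{jk}$ with $\mu_{jk}\ge0$, where the errors on path $k$ have a common unknown log-concave density. These errors may include independent random confounding biases.

Let $R$ be the number of rejections and $\TP$ the number of correct ones, so that $\FDR=\E\{(R-\TP)/(R\vee1)\}$. A procedure, possibly randomized, is \emph{calibration-free at level $\alpha$} if $\FDR\le\alpha$ under every model in $\mathcal P$.

We measure power in the usual \emph{mixture model}. The sets $S_j$ are drawn independently, with $\Pb(S_j=T)=\pi_T>0$ for $T\subseteq[K]$. Given these sets the scores follow a model in $\mathcal P$, with $F_{jk}=F_k^1$ for $k\in S_j$. For a region $\Omega\subseteq\mathbb R^K$, let $N(\Omega)$ count the candidates with $X_j\in\Omega$, and let $N_1(\Omega)$ count those that also have $S_j=[K]$. Their expectations are $\Lambda(\Omega)$ and $\Lambda_1(\Omega)$. Define
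\[
r(a)=\sup\{\Lambda_1(\Omega):\ \Lambda_1(\Omega)\ge(1-a)\Lambda(\Omega)\}.
\]
This is the expected number of true discoveries of the local FDR oracle, which knows all proportions and distributions, at marginal FDR level $a$. It is zero for $a<0$.

We now define $\rho$. For $t\in\mathbb R^K$ put $t^S=\prod_{k\in S}t_k$, with $t^\emptyset=1$. For a table $\lambda=(\lambda_T)$ indexed by subsets, put
\[
c_S(t;\lambda)=\sum_{T\subseteq S}(-t)^{S\setminus T}\lambda_T .
\]
Call $t$ \emph{feasible for $\lambda$} if $c_S(t;\lambda)\ge0$ for all $S$, and set
\begin{equation}
\label{eq:rho}
\rho=\min\left\{\frac{c_{[K]}(s;\pi)}{\pi_{[K]}}:\ s\in[0,\infty)^K\text{ is feasible for }\pi\right\}.
\end{equation}
The point $s=0$ is feasible, and feasibility forces $s_k\le m_k:=\pi_{\{k\}}/\pi_\emptyset$. Hence the minimum is attained and $0\le\rho\le1$. We define $\alpha^*$ by \eqref{eq:astar}, with $\alpha^*=-\infty$ if $\rho=0$.

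To interpret \eqref{eq:rho}, consider a skeptic who claims that the true null on path $k$ is proportional to $F^0_k+s_kF^1_k$, so that some apparent signals are artifacts. If $s$ is feasible, this claim reproduces the distribution of the data exactly. The fraction $\rho$ of the true mediators survives the most damaging such claim.

Call $\pi$ \emph{positively linked} if $c_S(m;\pi)\ge0$ for every $S\ne[K]$, where $m=(m_1,\dots,m_K)$.

\begin{proposition}
\label{prop:rho}
\begin{enumerate}
\item If $\pi$ is positively linked, then $\rho=\{c_{[K]}(m;\pi)\}_+/\pi_{[K]}$.
\item If $K=2$, then $\pi$ is always positively linked, and
\[
\rho=(1-1/\Psi)_+,\qquad \Psi=\frac{\pi_\emptyset\,\pi_{\{1,2\}}}{\pi_{\{1\}}\pi_{\{2\}}}.
\]
\item Write $\pi$ in log-linear form, $\pi_T=\pi_\emptyset\, m^T\prod_{U\subseteq T,\,|U|\ge2}\Psi_U$, and suppose that every $\Psi_U\ge1$. Then $\pi$ is positively linked. If the sets $U$ are selected independently with probabilities $1-1/\Psi_U$, then $\rho$ is the probability that the selected sets cover $[K]$.
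\end{enumerate}
\end{proposition}

The first theorem applies to every mixture model.

\begin{theorem}[Limit for calibration-free procedures]
\label{thm:limit}
Consider any procedure that is calibration-free at level $\alpha$.
\begin{enumerate}
\item In every mixture model and for every $J$,
\begin{equation}
\label{eq:budget}
(1-\rho)\,\Pb(R>0)+\rho\,\FDR\le\alpha .
\end{equation}
In particular, if $\rho<1-\alpha$, then $\Pb(R>0)\le\alpha/(1-\rho)<1$.
\item Fix $\gamma>0$. Along any sequence of mixture models with $\rho\ge1-\alpha$ and $r(\alpha^*+\gamma)\to\infty$,
\[
\limsup_{J\to\infty}\ \Pb\{\TP\ge(1+\gamma)\,r(\alpha^*+\gamma)\}\le\frac{\alpha}{\alpha+(1-\alpha)\gamma}<1 .
\]
\end{enumerate}
\end{theorem}

Part 2 limits the power that can be achieved with probability tending to one. Some such formulation is needed even with known nulls, since an FDR constraint permits occasional very large rejection sets \citep{heller2021,nie2023}.

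\begin{remark}
\label{rmk:known}
For $K=2$, Theorem~\ref{thm:limit} holds even for procedures that are told $F_1^0$, $F_1^1$ and $F_2^1$. Thus an exact test of the exposure--mediator path, such as a randomized trial can provide, does not reduce the price of an unknown mediator--outcome null.
\end{remark}

We turn to attaining the limit. A \emph{box} is a product of intervals. Let $B=\prod_kI_k$ be a box. A \emph{control box} for $B$ is a box $D=\prod_kD_k$ with $N(D)\ge1$, where each $D_k$ is a right half-line lying to the right of $I_k$. It contains candidates that look unpromising on every path. Write $I_T=\prod_{k\in T}I_k$, and similarly for other boxes. Under any model in $\mathcal P$, for each $S\subseteq[K]$ and each box $E$ in the coordinates outside $S$,
\begin{equation}
\label{eq:factor}
\sum_{T\subseteq S}(-t)^{S\setminus T}\Lambda(I_T\times D_{S\setminus T}\times E)
=\sum_{j=1}^J\ \prod_{k\in S}\{F_{jk}(I_k)-t_kF_{jk}(D_k)\}\prod_{k\notin S}F_{jk}(E_k).
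\end{equation}
At the unknown value $t_k=F^0_k(I_k)/F^0_k(D_k)$, each factor in braces is nonnegative, and it vanishes if path $k$ is null. The first property restricts the possible values of $t$. The second shows that for $S=[K]$ all global and partial nulls drop out of the sum.

To allow for sampling error, put $\ell=(2K+3)\log J$ and $e(B)=3\sqrt{\ell N(B)}+9\ell$. Define
\[
\hat c^{\pm}_{S,E}(t)=\sum_{T\subseteq S}t^{S\setminus T}\Big\{(-1)^{|S\setminus T|}N(I_T\times D_{S\setminus T}\times E)\pm e(I_T\times D_{S\setminus T}\times E)\Big\},
\]
omitting $E$ when $S=[K]$, and
\begin{equation}
\label{eq:L}
L(B,D)=\inf\Big\{\hat c^-_{[K]}(t):\ t\in[0,\infty)^K,\ \ \hat c^+_{S,E}(t)\ge0\text{ for all }S,E\Big\}-e(B).
\end{equation}
This is a lower confidence bound for $N_1(B)$. It depends on each interval only through the scores that the interval contains. Algorithm~\ref{alg:general} is therefore a search over finitely many choices, and it uses only the ranks within each path.

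\begin{algorithm}[ht]
\caption{Calibration-free testing for $K$ paths}
\label{alg:general}
\begin{enumerate}
\item[] \textbf{Input}: the scores and the level $\alpha$.
\item[] \textbf{Stage 1 (Calibration)}: For each box $B$, let $L(B)$ be the maximum of $L(B,D)$ over its control boxes, or $-\infty$ if it has none.
\item[] \textbf{Stage 2 (Selection)}: Among families $\mathcal B$ of disjoint boxes satisfying
\[
\sum_{B\in\mathcal B}L(B)\ge1+(1-\alpha)\sum_{B\in\mathcal B}N(B),
\]
choose one that maximizes $\sum_{B\in\mathcal B}L(B)$, breaking ties by a fixed rule. Reject $H_{0j}$ if $X_j$ lies in one of its boxes. If there is no such family, reject nothing.
\end{enumerate}
\end{algorithm}

For the power statement, $K$ and $\alpha$ are fixed, while $\pi$, $F^0_k$ and $F^1_k$ may change with $J$. We use three conditions.
\begin{enumerate}
\item[(A1)] There is a constant $C$ such that $\pi_U\le C\pi_T$ whenever $T\subseteq U$.
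\item[(A2)] For each $k$ there is a right half-line $D_k$ with $F^0_k(D_k)\ge1/\log J$ and $F^1_k(D_k)/F^0_k(D_k)\to0$.
\item[(A3)] Either $\pi$ is positively linked, or for each $k$ there is a left half-line $E_k$ with $F^1_k(E_k)\ge1/\log J$ and
\[
\max_{T\not\ni k}\ \frac{\pi_T\,F^0_k(E_k)}{\pi_{T\cup\{k\}}\,F^1_k(E_k)}\to0 .
\]
\end{enumerate}
Condition (A1) says that activating more paths does not make a configuration much more frequent. Condition (A2) says that the least significant scores are nearly all null, as is also needed for consistency of the null proportion estimator of \citet{storey2004}. It holds for two-sided normal tests whose noncentrality diverges at any rate. Condition (A3) is automatic for $K=2$. All three conditions hold for every fixed $\pi$ and fixed distributions whose likelihood ratios range from infinity to zero, as in one-sided normal testing.

\begin{theorem}[Finite-sample control and attainment of the limit]
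\label{thm:attain}
\begin{enumerate}
\item For all $J$ and $K$, Algorithm~\ref{alg:general} is calibration-free at level $\alpha$.
\item Fix $\gamma\in(0,1)$. Along any sequence of mixture models that satisfies (A1)--(A3) and has $r(\alpha^*-\gamma)/(\log J)^{3K+2}\to\infty$,
\[
\Pb\{\TP\ge(1-\gamma)\,r(\alpha^*-\gamma)\}\to1 .
\]
\end{enumerate}
\end{theorem}

The algorithm does not use $\gamma$, $\rho$ or the half-lines in the conditions. Since $\gamma$ is arbitrary, Theorems~\ref{thm:limit} and~\ref{thm:attain} identify $\alpha^*$ as the exact effective level. Only a power of $\log J$ discoveries is required, so the result covers sparse signals.

For two paths, minimizing $c_{[2]}$ for an observed table amounts to computing its odds ratio. If the search is restricted to a nested sequence of boxes, the confidence margins can then be dropped altogether. Algorithm~\ref{alg:odds} gives the resulting rule. A natural default takes $\xi_k$ to be the median score on path $k$, and $a_{ik}$ to be the $i$th smallest score, for $i\le J/2$.

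\begin{algorithm}[ht]
\caption{Odds-ratio procedure for two paths}
\label{alg:odds}
\begin{enumerate}
\item[] \textbf{Input}: the level $\alpha$, and thresholds $a_{1k}\le\dots\le a_{Mk}\le\xi_k$ for $k=1,2$. The thresholds may be any measurable functions of the two separately sorted lists of scores.
\item[] \textbf{Stage 1 (Screening)}: Set aside the candidates with $X_{j1}>\xi_1$ and $X_{j2}>\xi_2$. Let $n_{00}$ be their number.
\item[] \textbf{Stage 2 (Selection)}: Let $B_i=(-\infty,a_{i1}]\times(-\infty,a_{i2}]$, $n_{11}(i)=N(B_i)$, and
\[
n_{10}(i)=\#\{j:X_{j1}\le a_{i1},\,X_{j2}>\xi_2\},\qquad n_{01}(i)=\#\{j:X_{j1}>\xi_1,\,X_{j2}\le a_{i2}\}.
\]
Reject $H_{0j}$ if $X_j\in B_\tau$, where
\[
\tau=\max\big\{i:\ \{n_{10}(i)+1\}\{n_{01}(i)+1\}\le\alpha\, n_{11}(i)\,n_{00}\big\}.
\]
If there is no such $i$, set $\tau=0$ and reject nothing.
\end{enumerate}
\end{algorithm}

\begin{theorem}[The reciprocal odds ratio controls the FDR]
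\label{thm:odds}
Let $K=2$.
\begin{enumerate}
\item For every $J$, Algorithm~\ref{alg:odds} is calibration-free at level $\alpha$.
\item Assume (A1) and (A2), with nonrandom thresholds and $D_k=(\xi_k,\infty)$. Fix $\gamma>0$. If $i=i_J$ satisfies $\Lambda_1(B_i)\ge(1-\alpha^*+\gamma)\Lambda(B_i)$ and $\Lambda_1(B_i)/\log^2J\to\infty$, then $\Pb(\tau\ge i)\to1$.
\end{enumerate}
\end{theorem}

Part 2 says that the simple rule reaches the optimal effective level along its own sequence of boxes. Its statistic is the reciprocal of the small-sample odds ratio of \citet{jewell1986}. A cross-product estimate of a background count is also the basis of the ABCD method in particle physics \citep{kasieczka2021}, and the added ones play the same role as in \citet{storey2004} and \citet{barber2015}. The ABCD method assumes that the two scores are independent in the pooled background. That fails here because of the partial nulls. The proof uses instead the fact that a null candidate cannot have an advantage over another candidate on both paths.

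\section{Examples}
\label{sec:examples}

The numbers in this section are evaluations of the formulas above. For two paths and $\Psi>1$,
\[
\alpha^*=\frac{\alpha\Psi-1}{\Psi-1},
\]
so the threshold for reliable discovery is $\Psi=1/\alpha$. Table~\ref{tab:price} applies this to the four sets of proportions in the simulations of \citet{xu2026}. In the first three, the limit is close to the nominal level. In the fourth, every calibration-free procedure returns an empty list with probability at least $0.6$, even if the active and null scores are perfectly separated.

\begin{table}[ht]
\centering
\caption{The price of unknown nulls for two paths at $\alpha=0.2$.}
\label{tab:price}
\begin{tabular}{cccccc}
\toprule
$\pi_\emptyset$ & $\pi_{\{1\}}=\pi_{\{2\}}$ & $\pi_{\{1,2\}}$ & $\Psi$ & $\rho$ & $\alpha^*$\\
\midrule
0.98 & 0.005 & 0.01 & 392 & 0.997 & 0.198\\
0.90 & 0.03 & 0.04 & 40 & 0.975 & 0.179\\
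0.80 & 0.05 & 0.10 & 32 & 0.969 & 0.174\\
0.40 & 0.20 & 0.20 & 2 & 0.500 & negative\\
\bottomrule
\end{tabular}
\end{table}

For sparse signals, let $\pi_{\{k\}}=J^{-b_k}$ and $\pi_{\{1,2\}}=J^{-b}$, with $0<b_1,b_2\le b<1$. Then $\Psi\sim J^{b_1+b_2-b}$. If $b<b_1+b_2$, then $\alpha^*\to\alpha$, and unknown nulls cost nothing asymptotically under the conditions of Theorem~\ref{thm:attain}. If $b>b_1+b_2$, then $\rho=0$ for large $J$, and the probability of making any discovery is at most $\alpha$.

For longer chains the pattern of association matters. Take $K=3$ and $\alpha=0.05$, with no three-way interaction. If only adjacent paths interact, with $\Psi_{\{1,2\}}=\Psi_{\{2,3\}}=10$, then both pairs are needed to cover the three paths. Thus $\rho=0.9^2=0.81$, and the probability of any discovery is below $0.27$. If also $\Psi_{\{1,3\}}=10$, any two pairs suffice. Then $\rho=0.972$, and the effective level is $\alpha^*\approx0.023$.

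\section{Discussion}
\label{sec:disc}

Large-scale mediation testing is possible without valid p-values, and the cost is the change of level in \eqref{eq:astar}. The ranks can certify only the co-occurrence of signals that cannot be explained by independent artifacts on the separate paths. The constant $\rho$ measures that co-occurrence. It does not depend on effect sizes, so stronger signals alone cannot remove the price.

The results have three limitations. First, null scores on a path must share one distribution, and the scores must be independent across paths and candidates. Independence across paths holds by design when the paths are estimated in separate studies with unrelated biases. In a single sample it is generally an approximation, as it is in \citet{xu2026}. An artifact that inflates several paths of the same candidate is not covered.

Second, Algorithm~\ref{alg:general} is meant to establish attainability. Its search is expensive and its constants are conservative. Algorithm~\ref{alg:odds} requires little more than sorting, but we have not studied it by simulation. A rule of similar simplicity that is sharp for $K\ge3$ would be useful.

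Third, Theorem~\ref{thm:limit} holds in every mixture model, but we have proved that it is sharp only under (A1)--(A3). In particular, the exact price remains open for $K\ge3$ when signals are rare and weak and $\pi$ is not positively linked.

\begin{thebibliography}{99}
\small
\bibitem[Barber and Cand\`es(2015)]{barber2015} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\bibitem[Bates et al.(2023)]{bates2023} Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. \emph{Ann. Statist.} 51, 149--178.
\bibitem[Berger and Boos(1994)]{berger1994} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\bibitem[Bogomolov and Heller(2018)]{bogomolov2018} Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. \emph{Biometrika} 105, 505--516.
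\bibitem[Boucheron et al.(2013)]{boucheron2013} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Dai et al.(2022)]{dai2022} Dai, J. Y., Stanford, J. L. and LeBlanc, M. (2022). A multiple-testing procedure for high-dimensional mediation hypotheses. \emph{J. Amer. Statist. Assoc.} 117, 198--213.
\bibitem[Deng et al.(2023)]{deng2023} Deng, L., He, K. and Zhang, X. (2023). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866.
\bibitem[Efron(2004)]{efron2004} Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.} 99, 96--104.
\bibitem[Fortuin and Kasteleyn(1972)]{fortuin1972} Fortuin, C. M. and Kasteleyn, P. W. (1972). On the random-cluster model I. \emph{Physica} 57, 536--564.
\bibitem[Hall and Zhou(2003)]{hall2003} Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 201--224.
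\bibitem[Heller and Rosset(2021)]{heller2021} Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B} 83, 133--155.
\bibitem[Heller and Yekutieli(2014)]{heller2014} Heller, R. and Yekutieli, D. (2014). Replicability analysis for genome-wide association studies. \emph{Ann. Appl. Stat.} 8, 481--498.
\bibitem[Jewell(1986)]{jewell1986} Jewell, N. P. (1986). On the bias of commonly used measures of association for $2\times2$ tables. \emph{Biometrics} 42, 351--358.
\bibitem[Kasieczka et al.(2021)]{kasieczka2021} Kasieczka, G., Nachman, B., Schwartz, M. D. and Shih, D. (2021). Automating the ABCD method with machine learning. \emph{Phys. Rev. D} 103, 035021.
\bibitem[Li et al.(2011)]{li2011} Li, Q., Brown, J. B., Huang, H. and Bickel, P. J. (2011). Measuring reproducibility of high-throughput experiments. \emph{Ann. Appl. Stat.} 5, 1752--1779.
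\bibitem[Liu and Lin(2026)]{liulin2026} Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.
\bibitem[Liu et al.(2022)]{liu2022} Liu, Z., Shen, J., Barfield, R., Schwartz, J., Baccarelli, A. A. and Lin, X. (2022). Large-scale hypothesis testing for causal mediation effects with applications in genome-wide epigenetic studies. \emph{J. Amer. Statist. Assoc.} 117, 67--81.
\bibitem[Natarajan et al.(2012)]{natarajan2012} Natarajan, L., Pu, M. and Messer, K. (2012). Statistical tests for the intersection of independent lists of genes: sensitivity, FDR, and type I error control. \emph{Ann. Appl. Stat.} 6, 521--541.
\bibitem[Nie and Wu(2023)]{nie2023} Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\bibitem[Roquain and Verzelen(2022)]{roquain2022} Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50, 1095--1123.
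\bibitem[Roy and Zhang(2024)]{roy2024} Roy, A. and Zhang, X. (2024). Powerful large-scale inference in high dimensional mediation analysis. arXiv:2402.13933.
\bibitem[Scott and Sokal(2005)]{scott2005} Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118, 1151--1261.
\bibitem[Storey et al.(2004)]{storey2004} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
\bibitem[Sun and Cai(2007)]{sun2007} Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102, 901--912.
\bibitem[Wang et al.(2022)]{wang2022} Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.} 50, 1890--1909.
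\bibitem[Xu and Chan(2026)]{xu2026} Xu, Y. and Chan, K. C. G. (2026). Two-stage adaptive testing of large-scale mediation hypotheses. arXiv:2607.17579.
\bibitem[Zhao and Nguyen(2020)]{zhao2020} Zhao, S. D. and Nguyen, Y. T. (2020). Nonparametric false discovery rate control for identifying simultaneous signals. \emph{Electron. J. Stat.} 14, 110--142. arXiv:1512.04499.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{S1. Proof of Proposition \ref{prop:rho}}

Expanding the products $(u-t)^{S\setminus T}$ gives, for any table $\lambda$ and any $t,u\in\mathbb R^K$,
\begin{equation}
\label{eq:taylor}
c_S(t-u;\lambda)=\sum_{T\subseteq S}u^{S\setminus T}c_T(t;\lambda).
\end{equation}
Let $\pi$ be positively linked. Any feasible $s\in\mathbb R^K$, even one with negative entries, satisfies $s\le m$. Taking $t=m$ and $u=m-s$ in \eqref{eq:taylor}, and using feasibility once more, yields
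\begin{equation}
\label{eq:poslink}
c_{[K]}(s;\pi)\ge\{c_{[K]}(m;\pi)\}_+ .
\end{equation}
The same identity shows that every $s\le m$ satisfies the constraints with $S\ne[K]$. If $c_{[K]}(m;\pi)\ge0$, then $m$ is feasible and attains \eqref{eq:poslink}. Otherwise $c_{[K]}$ vanishes at a point of the segment from $0$ to $m$, and that point attains \eqref{eq:poslink}. This proves part 1.

For $K=2$ we have $c_\emptyset=\pi_\emptyset$, $c_{\{k\}}(m;\pi)=0$ and $c_{\{1,2\}}(m;\pi)=\pi_{\{1,2\}}(1-1/\Psi)$. This proves part 2.

For part 3, put $v_U=\Psi_U-1\ge0$, and let $\mathcal G$ range over collections of sets of size at least two. Then
\[
\pi_T=\pi_\emptyset m^T\sum_{\mathcal G:\,\bigcup\mathcal G\subseteq T}\ \prod_{U\in\mathcal G}v_U,
\qquad
c_S(m;\pi)=\pi_\emptyset m^S\sum_{\mathcal G:\,\bigcup\mathcal G=S}\ \prod_{U\in\mathcal G}v_U\ge0,
\]
where the second formula follows from the first by inclusion--exclusion. Dividing $c_{[K]}(m;\pi)$ by $\pi_{[K]}=\pi_\emptyset m^{[K]}\prod_U(1+v_U)$ gives the stated probability. \qed

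\section*{S2. Proofs of Theorem \ref{thm:limit} and Remark \ref{rmk:known}}

Let $q(x)=\Pb(S_j=[K]\mid X_j=x)=d\Lambda_1/d\Lambda\,(x)$. With $w_k=dF^1_k/d(F^0_k+F^1_k)$ evaluated at $x_k$,
\[
q(x)=\frac{\pi_{[K]}\prod_kw_k}{\sum_T\pi_T\prod_{k\in T}w_k\prod_{k\notin T}(1-w_k)} .
\]
This is nondecreasing in each $w_k$, and hence nonincreasing in each $x_k$. By a \emph{level set} we mean a set $\{q>c\}\cup\{q\ge c,\ x_1\le u\}$ with $u\in[-\infty,\infty]$. Every level set is a lower set for the coordinatewise order. Since the scores are continuous, $\Lambda$ and $\Lambda_1$ each take all values between zero and their total mass on level sets.

\begin{lemma}
\label{lem:relabel}
There is a mixture $\Pb'$ of models in $\mathcal P$ under which the scores have the same joint distribution as under $\Pb$ and, given the scores, the events $\{S_j=[K]\}$ are independent with probabilities $\rho\,q(X_j)$.
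\end{lemma}

\begin{proof}
Let $s$ attain the minimum in \eqref{eq:rho}, and put $\tilde F^0_k=(F^0_k+s_kF^1_k)/(1+s_k)$. Then $F^1_k\preceq\tilde F^0_k$, because
\[
\frac{dF^1_k}{d(F^1_k+\tilde F^0_k)}=\frac{(1+s_k)w_k}{1+2s_kw_k}
\]
is increasing in $w_k$. Substitute $F^0_k=(1+s_k)\tilde F^0_k-s_kF^1_k$ in the distribution of $X_j$ and expand. This gives
\[
\sum_T\pi_T\bigotimes_{k\in T}F^1_k\bigotimes_{k\notin T}F^0_k
=\sum_S\pi'_S\bigotimes_{k\in S}F^1_k\bigotimes_{k\notin S}\tilde F^0_k,
\qquad \pi'_S=c_S(s;\pi)\prod_{k\notin S}(1+s_k).
\]
The $\pi'_S$ are nonnegative by feasibility, and they sum to one by comparison of total masses. Let $\Pb'$ be the mixture with proportions $\pi'$, nulls $\tilde F^0_k$ and alternatives $F^1_k$. Since $\pi'_{[K]}=\rho\pi_{[K]}$, its posterior probability is $\rho q$.
\end{proof}

Let $\mathcal R$ be the rejection set and $Q=\sum_{j\in\mathcal R}q(X_j)$. Under $\Pb$ we have $\FDR=\E(1-Q/R;\,R>0)$. A calibration-free procedure also controls the FDR under $\Pb'$, so
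\begin{equation}
\label{eq:prime}
\E(1-\rho Q/R;\,R>0)\le\alpha .
\end{equation}
This is \eqref{eq:budget}, and part 1 follows.

For part 2, put $a=\alpha^*+\gamma$ and $r=r(a)$. We may treat two cases along separate subsequences. If $J\pi_{[K]}\le(1+\gamma/2)r$, the total number of true mediators is below $(1+\gamma)r$ with probability tending to one, by Chebyshev's inequality.

Otherwise choose a level set $\Omega$ with $\Lambda_1(\Omega)=(1+\gamma/2)r$. Since this exceeds $r$, we have $\Lambda_1(\Omega)<(1-a)\Lambda(\Omega)$. Put $Q_\Omega=\sum_{j:X_j\in\Omega}q(X_j)$. The variables $Q_\Omega$ and $N(\Omega)$ have means $\Lambda_1(\Omega)$ and $\Lambda(\Omega)$, and their variances are at most their means. Therefore
\[
Q_\Omega=\{1+\gamma/2+o_p(1)\}r,\qquad Q_\Omega/N(\Omega)\le1-a+o_p(1).
\]
The candidates in $\Omega$ have the $N(\Omega)$ largest values of $q(X_j)$. Hence $Q>Q_\Omega$ implies $R>N(\Omega)$, and then $Q/R\le Q_\Omega/N(\Omega)$. On this event,
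\[
1-\rho Q/R\ge1-\rho(1-a)-o_p(1)=\alpha+\rho\gamma-o_p(1).
\]
The integrand in \eqref{eq:prime} is nonnegative and $\rho\ge1-\alpha$, so $\limsup\Pb(Q>Q_\Omega)\le\alpha/\{\alpha+(1-\alpha)\gamma\}$. Finally, given the scores and any randomization, $\TP$ has mean $Q$ and variance at most $Q$. Thus $\Pb\{\TP\ge(1+\gamma)r,\ Q\le Q_\Omega\}\to0$. This proves part 2.

For Remark~\ref{rmk:known}, take $s_1=0$ and $s_2=\min\{m_2,\pi_{\{1,2\}}/\pi_{\{1\}}\}$. This point is feasible, and $c_{\{1,2\}}(s;\pi)=\pi_{\{1,2\}}(1-1/\Psi)_+$. It therefore attains \eqref{eq:rho}. With this choice, Lemma~\ref{lem:relabel} leaves $F^0_1$, $F^1_1$ and $F^1_2$ unchanged. \qed

\section*{S3. Proof of Theorem \ref{thm:attain}}

We need a uniform bound on the counts, and a stability property of the feasible set that is uniform over tables. The second lemma is what allows sparse signals.

\begin{lemma}
\label{lem:conc}
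Under a model in $\mathcal P$, or under a mixture model, with probability at least $1-1/J$ every box $B$ satisfies
\[
|N(B)-\Lambda(B)|\le e(B),\qquad|N_1(B)-\Lambda_1(B)|\le e(B).
\]
\end{lemma}

\begin{proof}
Divide each axis into $J$ intervals of marginal $\Lambda$-mass one. There are at most $J^{2K}$ nonempty boxes whose sides are unions of these intervals. Every box lies between two such boxes, $B^-\subseteq B\subseteq B^+$, where $B^-$ may be empty and $\Lambda(B^+\setminus B^-)\le2K\le\ell$.

By Bernstein's inequality \citep[Chapter 2]{boucheron2013}, a sum $Z$ of independent Bernoulli variables with mean $\mu$ satisfies $\Pb(|Z-\mu|>\sqrt{2\mu\ell}+\ell)\le2\exp(-\ell)$. Apply this to $N$ and $N_1$ on all the grid boxes. The total failure probability is at most $4J^{-3}\le1/J$.

Outside the failure event, let $Z$ be $N(B)$ or $N_1(B)$ for an arbitrary box, let $\mu$ be the corresponding $\Lambda(B)$ or $\Lambda_1(B)$, and put $\Delta=|Z-\mu|$. Comparison with $B^\pm$ gives
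\[
\Delta\le\sqrt{2(\mu+\ell)\ell}+2\ell\le\sqrt{2\mu\ell}+3.5\ell\le\sqrt{2Z\ell}+\Delta/2+4.5\ell .
\]
The last step uses $\mu\le Z+\Delta$ and $\sqrt{2\Delta\ell}\le\Delta/2+\ell$. Hence $\Delta\le3\sqrt{Z\ell}+9\ell\le e(B)$.
\end{proof}

\begin{lemma}
\label{lem:stable}
Let $\lambda$ be a nonnegative table on the subsets of a set of size at most $K$. Let $t\ge0$ and $b_S=\sum_{T\subseteq S}t^{S\setminus T}\lambda_T$. Suppose that $c_S(t;\lambda)\ge-\varepsilon b_S$ for all $S$, where $\eta:=4\varepsilon^{1/K}\le1/2$. Then $t'=(1-\eta)t$ is feasible for $\lambda$, and for all $S$,
\[
b_S\le2^{K+1}\lambda_S,\qquad|c_S(t;\lambda)-c_S(t';\lambda)|\le K\eta\,b_S .
\]
\end{lemma}

\begin{proof}
Let $P_S=\sum_{T\subseteq S}t^{S\setminus T}\{c_T(t;\lambda)\}_+$, and define $M_S$ in the same way with negative parts. Since $t^{S\setminus T}b_T\le b_S$, we have $M_S\le2^K\varepsilon b_S$. Apply \eqref{eq:taylor} with $u=2t$, $u=t$ and $u=\eta t$ in turn. This gives
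\[
b_S\le2^KP_S,\qquad\lambda_S=P_S-M_S,\qquad c_S(t';\lambda)\ge\eta^KP_S-M_S .
\]
The first relation yields $M_S\le4^K\varepsilon P_S=\eta^KP_S$. The third then gives feasibility. The second gives $P_S\le2\lambda_S$, and so $b_S\le2^{K+1}\lambda_S$. The last claim follows term by term from $1-(1-\eta)^K\le K\eta$.
\end{proof}

\paragraph{Part 1.}
Fix a model in $\mathcal P$. By \eqref{eq:lr}, $F_{jk}(D_k)\le F^0_k(D_k)$ for every right half-line $D_k$. Almost surely, then, no score on path $k$ lies in the largest right half-line of $F^0_k$-mass zero. Hence all control boxes have $F^0_k(D_k)>0$ for every $k$.

Work on the event of Lemma~\ref{lem:conc}. For a box $B$ and a control box $D$, put $t_k=F^0_k(I_k)/F^0_k(D_k)$. By \eqref{eq:lr}, each factor in braces in \eqref{eq:factor} lies in $[0,F_{jk}(I_k)]$, and it is zero if $k\notin S_j$. So every sum \eqref{eq:factor} is nonnegative, and the sum with $S=[K]$ is at most $\Lambda_1(B)$. It follows that $t$ satisfies the constraints in \eqref{eq:L} and that $\hat c^-_{[K]}(t)\le\Lambda_1(B)$. Consequently,
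\begin{equation}
\label{eq:cover}
\Pb\{L(B)\le N_1(B)\text{ for every box }B\}\ge1-1/J .
\end{equation}
On this event a nonempty rejection set has $\TP\ge1+(1-\alpha)R$, so its false discovery proportion is at most $\alpha-1/J$. This gives $\FDR\le\alpha$ when $\alpha\ge1/J$. When $\alpha<1/J$, note that $t=0$ is allowed in \eqref{eq:L}, so that $L(B)\le N(B)$. No family then qualifies in Stage 2, and nothing is rejected.

\paragraph{Part 2.}
Put $a=\alpha^*-\gamma$ and $r=r(a)$. Since $r>0$ for large $J$, we have $a\ge0$ and $\rho\ge1-\alpha$. All $o(1)$ terms below are deterministic and uniform over the boxes considered.

\emph{Step 1: approximating the oracle by boxes.}
By the Neyman--Pearson lemma, replacing a region by a level set of the same $\Lambda$-mass does not decrease its $\Lambda_1$-mass. So there is a lower set $\Omega$ with
\[
\Lambda_1(\Omega)=\{1-o(1)\}r,\qquad\Lambda(\Omega)\le r/(1-a).
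\]
Take $D_k$ from (A2), and let $\Omega'=\Omega\cap\prod_kD_k^c$, which is again a lower set. The measure $\Lambda_1$ is proportional to $\bigotimes_kF^1_k$, and the sections of $\Omega$ are left half-lines. Therefore $\Lambda_1(\Omega\cap\{x_k\in D_k\})\le F^1_k(D_k)\Lambda_1(\Omega)$, and $\Lambda_1(\Omega')=\{1-o(1)\}r$.

Let $\theta=1/\log J$ and $n=\lceil\log^2J\rceil$. Choose $z_{k,i}$ with $F^1_k((-\infty,z_{k,i}])=(1-\theta)^i$, taking $z_{k,0}=\infty$. For $i\in\{0,\dots,n\}^K$ let $B(i)=\prod_k(z_{k,i_k+1},z_{k,i_k}]$. Since $(1-\theta)^n\le1/J$, the boxes with $i\in\{0,\dots,n-1\}^K$ cover everything but a set of $\Lambda_1$-mass at most $K$. If such a box meets $\Omega'$, then $B(i+\mathbf 1)$ lies inside $\Omega'$ and has $\Lambda_1$-mass $(1-\theta)^K\Lambda_1(B(i))$.

Collect these shifted boxes and discard those of $\Lambda_1$-mass less than $\theta r/n^K$. The discarded mass is at most $\theta r$. We obtain a nonrandom family $\mathcal B_0$ of disjoint boxes in $\Omega'$ with
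\begin{equation}
\label{eq:family}
\sum_{B\in\mathcal B_0}\Lambda_1(B)=\{1-o(1)\}r,\qquad
\sum_{B\in\mathcal B_0}\Lambda(B)\le\frac r{1-a},\qquad
\min_{B\in\mathcal B_0}\frac{\Lambda_1(B)}{(\log J)^{K+1}}\to\infty .
\end{equation}

\emph{Step 2: the tables attached to a box.}
Fix $B=\prod_kI_k\in\mathcal B_0$. Under the first option of (A3), take $U=\emptyset$ in what follows. Under the second, let $U$ be any subset of $[K]$, and take $E_k$ from (A3). For $T\subseteq U^c$ put $B_{T,U}=I_T\times E_U\times D_{(T\cup U)^c}$. Abbreviate $F^1(I_W)=\prod_{k\in W}F^1_k(I_k)$, and similarly for other products. Define
\[
\lambda^U_T=J\,F^1(E_U)\,F^0(D_{(T\cup U)^c})\sum_{W\subseteq T}\pi_{W\cup U}\,F^1(I_W)\,F^0(I_{T\setminus W}).
\]
This is the contribution to $\Lambda(B_{T,U})$ of the candidates that are active on $U$ and null outside $T\cup U$. In particular, $\lambda^\emptyset_{[K]}=\Lambda(B)$.

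Any other configuration has the form $W\cup U'\cup Z$, with $W\subseteq T$, $U'\subseteq U$ and $Z\subseteq(T\cup U)^c$, where $U'\ne U$ or $Z\ne\emptyset$. Remove the elements of $Z$ and add those of $U\setminus U'$, one at a time. At each removal, the old contribution is $o(1)$ times the new one by (A1) and (A2). At each addition the same holds by (A3). Thus
\begin{equation}
\label{eq:ideal}
\Lambda(B_{T,U})=\{1+o(1)\}\lambda^U_T,\qquad
\lambda^U_T\ge\frac{\Lambda_1(B)}{C(\log J)^{K}},
\end{equation}
where the inequality follows by keeping only the term $W=T$ and using (A1).

Work from now on in the event of Lemma~\ref{lem:conc}. By \eqref{eq:family} and \eqref{eq:ideal}, $\lambda^U_T/\ell\to\infty$ uniformly. So there is a sequence $\varepsilon\to0$ such that
\begin{equation}
\label{eq:rel}
|N(B_{T,U})-\lambda^U_T|+e(B_{T,U})\le\varepsilon\lambda^U_T
\end{equation}
for all $B$, $T$ and $U$ under consideration. In particular, $D=\prod_kD_k$ is a control box for $B$ when $J$ is large.

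\emph{Step 3: the confidence bound for one box.}
Let $t$ satisfy the constraints in \eqref{eq:L} for $(B,D)$. For $S\subseteq U^c$, use the constraint with $E=E_U\times D_{(S\cup U)^c}$. By \eqref{eq:rel}, the hypothesis of Lemma~\ref{lem:stable} holds for each table $\lambda^U$. Hence $t'=(1-4\varepsilon^{1/K})t$ is feasible for all of these tables, and
\begin{equation}
\label{eq:shrink}
\hat c^-_{[K]}(t)-e(B)\ge c_{[K]}(t';\lambda^\emptyset)-o(1)\Lambda(B),
\end{equation}
uniformly in $t$. Put
\[
s_k=\frac{t'_kF^0_k(D_k)-F^0_k(I_k)}{F^1_k(I_k)} .
\]
Summing over $T$ with $W$ fixed in the definition of $c_S$ gives, for $S\subseteq U^c$,
\begin{equation}
\label{eq:change}
c_S(t';\lambda^U)=J\,F^1(E_U)\,F^0(D_{(S\cup U)^c})\,F^1(I_S)\sum_{W\subseteq S}(-s)^{S\setminus W}\pi_{W\cup U}.
\end{equation}
All the sums on the right are therefore nonnegative. We claim that
\begin{equation}
\label{eq:claim}
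c_{[K]}(s;\pi)\ge\rho\,\pi_{[K]} .
\end{equation}
The case $U=\emptyset$ shows that $s$ is feasible for $\pi$, although it may have negative entries. If $\pi$ is positively linked, \eqref{eq:claim} follows from \eqref{eq:poslink} and Proposition~\ref{prop:rho}.

Under the second option of (A3), let $U_0=\{k:s_k<0\}$, and let $s^+$ be the positive part of $s$. For any $S'\subseteq[K]$, the sum in \eqref{eq:change} with $S=S'\setminus U_0$ and $U=S'\cap U_0$ equals $c_{S'}(s^+;\pi)$. So $s^+$ is feasible. Identity \eqref{eq:taylor} with $t=s^+$ and $u=s^+-s$ now gives $c_{[K]}(s;\pi)\ge c_{[K]}(s^+;\pi)\ge\rho\pi_{[K]}$. This proves the claim.

By \eqref{eq:change} and \eqref{eq:claim}, $c_{[K]}(t';\lambda^\emptyset)\ge\rho\Lambda_1(B)$. Taking the infimum over $t$ in \eqref{eq:shrink} gives
\[
L(B)\ge\rho\Lambda_1(B)-o(1)\Lambda(B).
\]

\emph{Step 4: the number of true discoveries.}
Summing over $\mathcal B_0$ and using \eqref{eq:family} and \eqref{eq:rel},
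\[
\sum_{B\in\mathcal B_0}L(B)\ge\{\rho-o(1)\}r,\qquad\sum_{B\in\mathcal B_0}N(B)\le\{1+o(1)\}\frac r{1-a}.
\]
Since $\rho(1-a)=1-\alpha+\rho\gamma$ and $\rho\ge1-\alpha$, the family $\mathcal B_0$ qualifies in Stage 2 for large $J$. With probability tending to one, the selected family therefore has $\sum L(B)\ge\{\rho-o(1)\}r$.

This statement concerns only the scores, so it also holds under the model $\Pb'$ of Lemma~\ref{lem:relabel}. Applying \eqref{eq:cover} under $\Pb'$, conditionally on the sets $S_j$, gives
\[
\Pb'[\TP\ge\{\rho-o(1)\}r]\to1 .
\]
Let $Q=\sum_{j\in\mathcal R}q(X_j)$, as in Section S2. Under $\Pb'$ and given the scores, $\TP$ has mean $\rho Q$ and variance at most $\rho Q$. Chebyshev's inequality then forces $\Pb'\{Q\le(1-\gamma/2)r\}\to0$, and the same holds under $\Pb$. Under $\Pb$ and given the scores, $\TP$ has mean $Q$ and variance at most $Q$. A second application of Chebyshev's inequality gives $\Pb\{\TP\ge(1-\gamma)r\}\to1$. \qed

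\section*{S4. Proof of Theorem \ref{thm:odds}}

\paragraph{Part 1.}
Fix a model in $\mathcal P$. Let $\nu_j=\mathbb I(S_j\ne\{1,2\})$ and $D=(\xi_1,\infty)\times(\xi_2,\infty)$. Define
\[
\tau'=\max\big\{i:\ n_{10}(i)\,n_{01}(i)\le\alpha\{n_{11}(i)+1\}(n_{00}+1)\big\},
\]
with $\tau'=0$ if the set is empty. For $j\ne l$ put
\[
g_{jl}=\frac{\mathbb I(X_j\in B_\tau,\ X_l\in D)}{\{n_{10}(\tau)+1\}\{n_{01}(\tau)+1\}},\qquad
h_{jl}=\frac{\mathbb I\{j\text{ is counted in }n_{10}(\tau'),\ l\text{ in }n_{01}(\tau')\}}{n_{10}(\tau')\,n_{01}(\tau')}.
\]
Here $0/0=0$, $g_{jl}=0$ if $\tau=0$, and $h_{jl}=0$ if $\tau'=0$. Clearly $\sum_{j\ne l}h_{jl}\le1$. When $\tau\ge1$, its definition gives
\[
\frac{R-\TP}{R}=\sum_{j\ne l}\frac{\nu_j\,\mathbb I(X_j\in B_\tau,\ X_l\in D)}{n_{11}(\tau)\,n_{00}}\le\alpha\sum_{j\ne l}\nu_jg_{jl}.
\]
It therefore suffices to show that, for each pair $j<l$,
\begin{equation}
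\label{eq:pair}
\E(\nu_jg_{jl}+\nu_lg_{lj})\le\E(h_{jl}+h_{lj}).
\end{equation}

Condition on the scores of all other candidates, and on the unordered pairs $\{X_{j1},X_{l1}\}=\{x,x'\}$ and $\{X_{j2},X_{l2}\}=\{y,y'\}$, where $x<x'$ and $y<y'$. This fixes all the thresholds. Four assignments of these values to $j$ and $l$ remain. Call an assignment concordant if one candidate receives $(x,y)$, and discordant otherwise.

The two concordant assignments give the same counts, and hence the same value $\tau=i^*$. The conditional expectation of the left side of \eqref{eq:pair} is zero unless $i^*\ge1$, $(x,y)\in B_{i^*}$ and $(x',y')\in D$, so assume these conditions. Then $g_{jl}$ takes a positive value $w$ when $j$ receives $(x,y)$, and $g_{lj}$ takes the same value when $l$ does. Each is zero in the other three assignments.

Now pass from a concordant assignment to a discordant one. For every $i\ge i^*$, this lowers $n_{11}(i)$ and $n_{00}$ by one and raises $n_{10}(i)$ and $n_{01}(i)$ by one. For these $i$, the inequality defining $\tau'$ after the change is the inequality defining $\tau$ before it. So both discordant assignments have $\tau'=i^*$ and $h_{jl}+h_{lj}=w$.

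Let $u$ and $v$ be the conditional probabilities that $j$ receives $x$ and $y$, respectively. These two events are conditionally independent. Thus \eqref{eq:pair} follows from
\begin{equation}
\label{eq:uv}
\nu_j\,uv+\nu_l\,(1-u)(1-v)\le u(1-v)+(1-u)v .
\end{equation}
If $j$ is null on path 1, then $F_{l1}\preceq F_{j1}$. Their densities with respect to $F_{j1}+F_{l1}$ then satisfy $f_j(x)f_l(x')\le f_l(x)f_j(x')$, which means that $u\le1/2$. By symmetry, $\nu_j=1$ implies $\min(u,v)\le1/2$, and $\nu_l=1$ implies $\max(u,v)\ge1/2$.

If $\nu_j=\nu_l=1$, then $(2u-1)(2v-1)\le0$, which is \eqref{eq:uv}. If only $\nu_j=1$, with $u\le1/2$ say, then $uv\le(1-u)v$ and \eqref{eq:uv} holds. The case in which only $\nu_l=1$ is symmetric, and the remaining case is trivial. This proves part 1.

\paragraph{Part 2.}
The assumption on $B_i$ forces $\alpha^*\ge\gamma$, so $\rho=1-1/\Psi\ge1-\alpha$. Let $\lambda=\lambda^\emptyset$ be the table of Section S3 for the box $B_i$. The relations \eqref{eq:ideal} with $U=\emptyset$ use only (A1) and (A2). They show that all four entries of $\lambda$ diverge. By Chebyshev's inequality, each of the four counts in Algorithm~\ref{alg:odds} is then $1+o_p(1)$ times the corresponding entry. Direct expansion gives
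\[
\lambda_{\{1,2\}}-\frac{\lambda_{\{1\}}\lambda_{\{2\}}}{\lambda_\emptyset}=\Big(1-\frac1\Psi\Big)\Lambda_1(B_i),\qquad\lambda_{\{1,2\}}=\Lambda(B_i).
\]
Consequently,
\[
\frac{\{n_{10}(i)+1\}\{n_{01}(i)+1\}}{n_{11}(i)\,n_{00}}
=\{1+o_p(1)\}\left\{1-\rho\,\frac{\Lambda_1(B_i)}{\Lambda(B_i)}\right\}\le\alpha-\rho\gamma+o_p(1),
\]
and so $\Pb(\tau\ge i)\to1$. \qed

\end{document}
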